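# Long Varshamov–Tenengolts Codes Are Optimal up to VT-Weight $n^2/33$ and Admit No Small Improving Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract:** It is conjectured that the Varshamov–Tenengolts (VT) code is a largest binary single deletion code. No reformulated this conjecture as a family of inequalities indexed by $0\le k\le n/2$, where the $k$-th inequality concerns words of VT-weight at most about $k(n+1)$. We prove these inequalities, with no error term, for all $k\le n/34$ when the block length $n$ is sufficiently large. If $n+1$ has no prime factor up to $2/\varepsilon$ and $n$ is large in terms of $\varepsilon$, we prove them for all $k\le(1/4-\varepsilon)n$. For prime $n+1$, this is asymptotically half of the family. We also address a possibility raised by Sloane: for large $n$, one cannot replace $h$ words of a VT code by $h+1$ words if $h$ is at most quasi-polynomial in $n$. The full conjecture remains open.

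**Keywords:** deletion channel; local optimality; character sums; Varshamov–Tenengolts code

## 1. Introduction

A deletion removes one transmitted symbol and shifts all later ones. The number of possible outputs depends on the input, so a perfect code need not be a largest code. Even for one deletion and a binary alphabet, the maximum size of a code is unknown.

The standard construction is due to Varshamov and Tenengolts [1]. Levenshtein proved that these codes correct one deletion and are asymptotically optimal [2], and later that they are perfect [3]. Sloane [4] stated the conjecture that $VT_0(n)$ is optimal for every $n$, together with a reason for doubt. Two words of $VT_0(6)$ can be replaced by two words with smaller deletion balls, so in a longer code one might be able to replace $h$ words by $h+1$. The conjecture has been verified for $n\le 11$, the last case by Nakasho et al. [5].

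General upper bounds come from linear programming. Kulkarni and Kiyavash [6] gave an explicit dual solution, which was refined in [7,8]. Recently, Chee, Vu and Vu [9] bounded the excess of any code over $|VT_0(n)|$ by $O(1.48208^n)$. They also showed that the value of the linear program exceeds $|VT_0(n)|$ by $\Omega(1.452^n/n)$. Thus, this relaxation cannot prove exact optimality.

No [10] proposed a different route. Let $S_{n,i}$ be the set of words of VT-weight $i$, and consider the inequality

$$|\mathcal C\cap(S_{n,0}\cup\cdots\cup S_{n,m})|\le |S_{n,m}|+|S_{n,m-(n+1)}|+|S_{n,m-2(n+1)}|+\cdots \tag{1}$$

for single deletion codes $\mathcal C$. He conjectured (1) for $m=k(n+1)$ when $n$ is even and for $m=(k+\frac12)(n+1)$ when $n$ is odd, where $0\le k\le\lfloor n/2\rfloor$. He showed that this is equivalent to the optimality of $VT_0(n)$, so that a failure for any one $k$ would produce a larger code. He proved (1) for $m=n+1$ and checked several cases with $k\le4$ and $n\le16$ by computer.

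In this paper, we prove (1) for all $m\le n^2/33$ and all large $n$. When $n+1$ has no small prime factor, we reach almost the median VT-weight $n(n+1)/4$. Both results follow from a theorem on exchanges that would enlarge a VT code. It also shows that, for large $n$, such an exchange needs more than quasi-polynomially many words. The required block lengths are very large, and we do not estimate them.

Section 2 collects the basic facts. Section 3 states the main results and excludes small exchanges by a combinatorial argument. Section 4 treats large exchanges using characters of the VT-weight. Section 5 discusses what remains.

**Notation**

Let $\mathcal X=\{0,1\}$, $N=n+1$ and $e(u)=\exp(2\pi\sqrt{-1}\,u)$. A word $x$ has $r(x)$ runs, and its run $p$ has length $\ell_p$. We write $x-p$ for the word obtained by deleting one bit of $p$. Throughout, $n$ is sufficiently large and

$$\rho=\exp\big((\ln n)^{1/4}\big).$$

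## 2. Preliminaries

### 2.1. Single Deletion Codes and VT Codes

The deletion ball $\mathcal B_D(x)$ consists of the $r(x)$ distinct words $x-p$. The insertion ball $\mathcal B_I(x)$ consists of the words obtained by inserting one bit. A single deletion code, or simply a *code*, is a subset of $\mathcal X^n$ with disjoint deletion balls. Its insertion balls are then also disjoint ([10], Lemma 1). In other words, a word of length $n+1$ has at most one subsequence in a given code.

The VT-weight of $x$ is $v(x)=\sum_i ix_i$. We fix $0\le a\le n$ and put

$$V=VT_a(n)=\{x\in\mathcal X^n: v(x)\equiv a \pmod N\}.$$

All estimates below are uniform in $a$.

The next two facts underlie Levenshtein's decoder [2,4]; see also the description by a moving bit in [11]. Define the *coordinate* of a run $p$ by

$$d_p(x)=\begin{cases}\#\{\text{ones to the right of }p\}&\text{if $p$ is a run of zeros},\\ -1-\#\{\text{zeros to the right of }p\}&\text{if $p$ is a run of ones}.\end{cases}$$

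First, $v(x)-v(x-p)\equiv d_p(x)\pmod N$ for $x\in\mathcal X^n$.

Second, for $y\in\mathcal X^{n-1}$, the $N$ words of $\mathcal B_I(y)$ form an *insertion cycle*. Start at $y0$ and move the new zero to the left, past the ones one at a time, until $0y$ is reached. Flip it to get $1y$, move the new one to the right past the zeros until $y1$ is reached, and flip it again. Each step increases $v$ by $1$ modulo $N$, so the deletion balls of $V$ partition $\mathcal X^{n-1}$. Each step is an *elementary move*, that is, a swap of two adjacent unequal bits or a flip of an end bit.

### 2.2. Improving Sets

For a code $A$, let $\Gamma(A)$ be the set of words of $V$ whose deletion balls meet $\mathcal B_D(A)$.

**Definition 1.** *A code $A$ is an improving set for $V$ if $A\cap V=\emptyset$ and $|\Gamma(A)|<|A|$.*

In this case $(V\setminus\Gamma(A))\cup A$ is a code larger than $V$. Conversely, if a code $\mathcal C$ satisfies $|\Gamma(\mathcal C)|<|\mathcal C|$, then $\mathcal C\setminus V$ is an improving set. This applies in particular when $|\mathcal C|>|V|$.

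Given an improving set $A$, we write $R=\Gamma(A)$. The elements of $H=\mathcal B_D(R)\setminus\mathcal B_D(A)$ are called *holes*. For every function $\alpha$ on $\mathcal X^{n-1}$,

$$\sum_{c\in R}\ \sum_{y\in\mathcal B_D(c)}\alpha(y)-\sum_{x\in A}\ \sum_{y\in\mathcal B_D(x)}\alpha(y)=\sum_{y\in H}\alpha(y). \tag{2}$$

The *phase* of $x\in A$ is the nonzero integer $j=j(x)\in(-N/2,N/2]$ congruent to $v(x)-a$ modulo $N$. For each run $p$ of $x$, there are a unique $c\in R$ and a unique run $q$ of $c$ with $x-p=c-q$. We call this a *link*. Different pairs $(x,p)$ are linked to different pairs $(c,q)$. Every link satisfies $|r(c)-r(x)|\le2$ and

$$d_q(c)\equiv d_p(x)-j(x)\pmod N. \tag{3}$$

**Lemma 1.** *For $z\in A\cup R$ and a position $i$, at most two links join $z$ to words that first differ from $z$ at position $i$. Consequently, a nonempty set $Z\subset A\cup R$ spans at most $|Z|\log_2|Z|$ links.*

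**Proof.** Write $z=ubz'$ and the other word as $u\bar bz''$, where $b$ is bit $i$. A common subsequence of length $n-1$ must be $uz'$ or $uz''$. The first choice determines the link. In the second case, the other word is a subsequence of $u\bar bbz'$. It is therefore unique in its code, and the link is again determined.

The second assertion follows by the usual induction for hypercubes [12]. Split $Z$ at the first position where its words disagree, into parts of sizes $h_1\le h_2$. At most $2h_1$ links join the parts, and $h_1\log_2h_1+h_2\log_2h_2+2h_1\le |Z|\log_2|Z|$. □

## 3. Local Optimality

### 3.1. Main Results

A word is *$\varepsilon$-unbalanced* if, in one of its suffixes, the numbers of zeros and ones differ by at least $2\varepsilon N$.

**Theorem 1.** *Fix $0<\varepsilon<1/4$, and let $n\ge n_0(\varepsilon)$ and $0\le a\le n$. Every improving set $A$ for $VT_a(n)$ has the following properties.*

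1. *$|A|>2^{\rho/100}$.*
2. *Some word of $A$ has Hamming weight greater than $(1/4-\varepsilon)n$.*
3. *If $n+1$ has no prime factor up to $2/\varepsilon$, then at most $|A|/n$ words of $A$ are $\varepsilon$-unbalanced.*

The first part limits the exchanges considered by Sloane. Note that $2^{\rho/100}$ grows faster than $\exp((\ln n)^C)$ for every fixed $C$.

**Corollary 1.** *For large $n$ and $h+1\le2^{\rho/100}$, no single deletion code of size $|VT_a(n)|+1$ arises by replacing $h$ words of $VT_a(n)$ with $h+1$ words.*

The other two parts give No's inequalities.

**Theorem 2.** *Inequality (1) holds for every single deletion code $\mathcal C\subset\mathcal X^n$ in each of the following cases.*

1. *$n$ is sufficiently large and $m\le n^2/33$.*
2. *$0<\varepsilon<1/4$, $n\ge n_0(\varepsilon)$, $n+1$ has no prime factor up to $2/\varepsilon$, and $m\le(1/4-\varepsilon)n(n+1)$.*

*In particular, Conjecture 1 of [10] holds for $k\le n/34$ in the first case and for $k\le(1/4-\varepsilon)n$ in the second.*

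**Proof.** Take $a\equiv m\pmod N$, and let $\mathcal C'=\{x\in\mathcal C:v(x)\le m\}$. Each $y\in\mathcal B_D(\mathcal C')$ has $v(y)\le m$. Its supersequence in $V$ has VT-weight at most $v(y)+n<m+N$, hence at most $m$. Thus $|\Gamma(\mathcal C')|$ is at most the right side of (1). If (1) fails, then $A=\mathcal C'\setminus V$ is an improving set.

In the first case, every word of $A$ has Hamming weight at most $\sqrt{2m}<0.247n$. This contradicts part 2 of Theorem 1.

In the second case, let $x\in A$ and sum the excess of zeros over ones over its $n$ suffixes. The result is $nN/2-2v(x)\ge2\varepsilon nN$. Hence every word of $A$ is $\varepsilon$-unbalanced, which contradicts part 3. □

The rest of this section proves part 1 of Theorem 1.

### 3.2. Reduction to Words with Few Runs

**Lemma 2.** *If there is an improving set of size at most $2^{\rho/100}$, then there is one for which every word of $A\cup R$ has at most $\rho$ runs.*

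**Proof.** Let $A_t=\{x\in A:r(x)\ge t\}$. For $t\ge\rho/10$, we have $|\Gamma(A_t)|\ge2|A_t|$. Otherwise, Lemma 1 applied to $A_t\cup\Gamma(A_t)$ would give $t\le3\log_2(3|A|)<\rho/10$.

Since $|A|\le2^{\rho/100}$, the size of $A_t$ cannot keep halving whenever $t$ grows by four. Hence $|A_{t-4}|\le2|A_t|$ for some integer $t\in[\rho/10,\rho]$. Put $A'=A\setminus A_{t-4}$. Words of $\Gamma(A')$ have at most $t-3$ runs, while words of $\Gamma(A_t)$ have at least $t-2$. Therefore

$$|\Gamma(A')|\le|\Gamma(A)|-|\Gamma(A_t)|<|A|-|A_{t-4}|=|A'|. \qquad\square$$

Until the end of Section 3, suppose that $A$ is improving and that every word of $A\cup R$ has at most $\rho$ runs. We derive a contradiction. Set

$$L=\lfloor n^{1/4}\rfloor,\qquad Q=\exp\big((\ln n)^{2/3}\big),\qquad K=\lfloor\log_2\rho\rfloor+1.$$

Then $Q^K=n^{o(1)}$ and $\rho^K=Q^{o(1)}$.

### 3.3. Holes Are Rare

The following map plays the role of the injection in the proof of ([10], Theorem 2), but it may act at any position.

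A *marked word* is a pair $(z,i)$ with $z\in A\cup R$ and $1\le i\le n$. Suppose that $z_i=z_{i+1}$ and that the word $y$ obtained by deleting bit $i$ is not a hole. Mark bit $i$ of $y$, and insert a bit into $y$ to obtain the word $z'$ linked to $z$ through $y$. The insertion does not lengthen the marked run, because $z'\ne z$. The mark therefore has a well-defined position $i'$ in $z'$. We put $\tau(z,i)=(z',i')$.

**Lemma 3.** *The partial map $\tau$ is injective.*

**Proof.** Double bit $i'$ of $z'$. The resulting word contains $z$ as a subsequence, so it determines $z$ within its code. The run from which a bit must be deleted to obtain $z$ is also determined. This recovers $y$ and $i$. □

Each $x\in A$ has at least $n-\rho$ marks at which $\tau$ is defined. Thus $(n-\rho)|A|\le n|R|\le n(|A|-1)$, which gives $|A|\ge n/\rho$.

**Lemma 4.** $|H|\le|A|/L$.

**Proof.** Let $U(r)=r^{-4}$ and $F(z)=\sum_{y\in\mathcal B_D(z)}U(r(y))$, so that $0\le F\le3$. In a word with $r$ runs, an interior run of length one contributes $U(r-2)$, an end run of length one contributes $U(r-1)$, and any other run contributes $U(r)$.

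Call $c\in V$ *exceptional* if it has at most five runs and all its interior runs have length one. There are $O(n^{2/3})$ such words. To see this, fix the first bit and the number of runs, and let $b$ be the length of the first run. With three or five runs, $v(c)$ is linear in $b$ with slope $\pm1$ or $\pm2$, which leaves at most two values of $b$. With two or four runs, $v(c)$ is quadratic with leading coefficient $\pm1/2$. If both $b$ and $b+h$ give codewords, then $hb$ lies in a residue class modulo $N$ determined by $h$, and this allows at most $h$ values of $b$. Separating consecutive solutions according to whether they differ by at most $n^{1/3}$ gives the bound.

Now let $x\in A$ be linked to a nonexceptional $c$ through a run $p$ with $\ell_p\ge3$. We claim that $F(c)\le F(x)$. Put $r=r(x)$. We have $F(x-p)=F(x)$, and the insertion producing $c$ is of one of three kinds.

1. It lengthens a run. Then no contribution increases.
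2. It creates an end run. By convexity of $U$, the increase is at most $U(r)-(r-1)(U(r)-U(r+1))$, which is nonpositive for $r\ge3$. For $r=2$, the interior run of $c$ has length at least two, so the increase is at most $U(2)-2(U(2)-U(3))<0$. For $r=1$, the word $c$ would be exceptional.
3. It splits a run, which is replaced by three runs. The increase is at most $2U(r)-(r-1)(U(r)-U(r+2))$, which is nonpositive for $r\ge4$. For $r\le3$, at most $r-1$ of the three new runs are interior runs of length one. The increase is then at most $(4-r)U(r+1)+(r-1)U(r+2)-U(r)\le3U(r+1)-U(r)<0$.

This proves the claim. Each $x\in A$ has at least $n-2\rho$ marks in runs of length at least three at which $\tau$ is defined. By Lemma 3, their images cover all but at most $2\rho|A|$ of the $n|R|$ marked words of $R$. Together with (2), this gives

$$\rho^{-4}|H|\le\sum_{c\in R}F(c)-\sum_{x\in A}F(x)\le\frac{6\rho|A|}{n}+O(n^{2/3})=O(\rho n^{-1/3})|A|. \qquad\square$$

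### 3.4. Deleting from Long Runs

Consider the marked words whose mark is among the last $L$ bits of its run. The map $\tau$ preserves this property and decreases the distance from the mark to the end of its run. By Lemma 3, these marked words split into disjoint $\tau$-paths. A path ends only at the last bit of a run or at a hole. Hence there are at most $2\rho|A|+L|H|\le3\rho|A|$ paths.

The number of runs never decreases along a path. Removing the steps at which it increases leaves at most $3\rho^2|A|$ *pieces*, and the number of removed steps is smaller than that. Within a piece, we identify runs by their order. Every step then shortens the same marked run by one and lengthens some other run by one.

Let $x\in A$ and $\ell_p\ge2$. If the word linked to $x$ through $p$ has $r(x)$ runs, we denote the lengthened run by $\pi p$. Otherwise, $\pi p$ is undefined. By (3),

$$d_{\pi p}(x)\equiv d_p(x)-j(x)+\delta\pmod N,\qquad|\delta|\le1, \tag{4}$$

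where $\delta=0$ if $p$ and $\pi p$ consist of the same symbol. The pair $(x,p)$ accounts for $\min(\ell_p,L)-1$ steps of the paths.

Call $x$ *regular* if, for every run with $\ell_p\ge L^{1/4}$, the run $\pi p$ is defined and $\ell_{\pi p}\ge\min(\ell_p,L)/Q$.

**Lemma 5.** *At most $\rho^4|A|/Q$ words of $A$ are not regular.*

**Proof.** Consider the violating pairs $(x,p)$ with $h\le\min(\ell_p,L)<2h$, where $h\ge L^{1/4}$. Each accounts for at least $h-1$ steps that were removed or that lengthen a run shorter than $2h/Q$. A piece contains at most $2\rho h/Q$ steps of the latter kind. The number of these pairs is therefore at most

$$3\rho^2|A|\,\frac{1+2\rho h/Q}{h-1}=O(\rho^3/Q)|A|.$$

Summing over $O(\ln n)$ values of $h$ completes the proof. □

**Lemma 6.** *At most $n^{-1/13}|A|$ regular words have $|j|\ge L^{1/2}$.*

**Proof.** Number the runs of such a word $x$ from left to right, and form the cyclic list

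$$1^+,2^+,\ldots,r^+,r^-,\ldots,2^-,1^-.$$

For a run $p$ of ones, call $p^+$ its *point* and $p^-$ its *gap*. For a run of zeros, exchange these names. Points and gaps alternate, and the points appear in the cyclic order of their coordinates modulo $N$. Two consecutive coordinates differ by the length of the run whose gap separates them, with $1$ added for the last run. The reflection $\iota:p^+\leftrightarrow p^-$ exchanges points with gaps and maps cyclic intervals to cyclic intervals.

Let $I(p)$ be the interval from the point of $p$ to the point of $\pi p$, taken in the direction of $-j$. By (4), the runs with gaps in $I(p)$ have total length between $|j|-2$ and $|j|+1$.

Call a run *heavy* if its length is at least $L^{1/3}$. For heavy $p$, regularity shows that both $I(p)$ and $I(\pi p)$ are defined. They correspond to consecutive arcs of total length at most $N+2$, so they share no gap of a heavy run.

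We claim that there are heavy runs $p_0,p$ such that $I(p_0)$ contains the gap of $p$ but not the gap of $\pi p$. Suppose otherwise. For any heavy $p_0$, choose a longest run $p$ with its gap in $I(p_0)$. Then $\ell_p\ge(|j|-2)/\rho$, and we obtain:

$(*)$ For every heavy $p_0$, the interval $I(p_0)$ contains the gaps of two heavy runs $p$ and $\pi p$.

Fix such $p_0$ and $p$, taking for $p_0$ a longest run of $x$. The interval $\iota I(p_0)$ contains the points of $p$ and $\pi p$, and hence an interval $I'$ with these two endpoints. Either $I'=I(p)$, or $I'$ contains all gaps of heavy runs in $I(\pi p)$. Applying $(*)$ to $p$ or to $\pi p$, we find that $I'$ contains the gaps of two runs $q$ and $\pi q$.

Thus $\iota I'\subset I(p_0)$ contains the points of $q$ and $\pi q$, and it has the gap of $p$ at one end. The gaps between these two points contribute length at least $|j|-2$, in either direction around the cycle. It follows that $|j|-2+\ell_p\le|j|+1$. This is false, and the claim is proved.

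For $p_0,p$ as in the claim, consider the linear form in the run lengths

$$\Lambda=\sum_{\text{gap of }q\,\in I(p_0)}\ell_q-\sum_{\text{gap of }q\,\in I(\pi p_0)}\ell_q.$$

We have $|\Lambda(x)|\le3$. All coefficients are at most $1$, the coefficient of $\ell_p$ is $1$, and that of $\ell_{\pi p}$ is at most $0$. Hence $\Lambda$ is nonincreasing along any piece through $x$ with marked run $p$, and it strictly decreases at the step from $x$.

For a given piece there are at most $2\rho^3$ such forms. Each of them strictly decreases from a value in $[-3,3]$ at most seven times. Since $x$ accounts for at least $L^{1/3}-1$ such steps, the number of words in question is at most $42\rho^5|A|/(L^{1/3}-1)\le n^{-1/13}|A|$. □

### 3.5. Small Phases

Define thresholds $\lambda_k=\theta L/Q^k$ for $0\le k\le K$, where $\theta\in[1/2,1]$. All of them exceed $L^{0.9}$. Call $x\in A$ *good* if it is regular, $|j(x)|<L^{1/2}$, and none of its run lengths is within $L^{1/2}$ of a threshold.

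For uniformly random $\theta$, a given word fails the last condition with probability at most $n^{-1/8+o(1)}$. By Lemmas 5 and 6, we can fix $\theta$ so that at most $2\rho^4|A|/Q$ words are not good.

The *anchor* of $z\in A\cup R$ is its leftmost run $p_*$ of length at least $\lambda_0$. The *type* of $z$ is the sequence of sets

$$P_k(z)=\{d_p(z)-d_{p_*}(z)\bmod N:\ \ell_p\ge\lambda_k\},\qquad0\le k\le K.$$

**Lemma 7.**

1. *A good word has the same type as every word linked to it.*
2. *The values $|j(x)|$ of the good words of one type are covered by fewer than $K$ disjoint intervals $[J,2J)$ with $1\le J<L^{1/2}$.*

**Proof.**

1. A linked word is reached by $|j|$ elementary moves along an insertion cycle. Under an elementary move or its inverse, a run of length at least two survives, and at most one of its ends shifts, by one position. The coordinates of all these runs are unchanged, except that flipping the last bit shifts them all by the same amount. Since no run length of a good word is near a threshold, the anchor and the sets $P_k$ are preserved.

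2. Let $x$ be good and $\ell_p\ge\lambda_k$ with $k<K$. By regularity, $\ell_{\pi p}\ge\lambda_{k+1}$. The runs $p$ and $\pi p$ consist of the same symbol. Otherwise, each of the two intervals between their points in the cyclic list would contain the gap of one of them, and (4) would give $|j|+1\ge\lambda_K$. Therefore $P_k-j(x)\subset P_{k+1}$.

   Suppose that phases $j_1,\ldots,j_K$ of one type satisfy $|j_{i+1}|\ge2|j_i|$. Their $2^K$ subset sums are distinct modulo $N$. Since $0\in P_0\subset\cdots\subset P_K$, the negatives of these sums all lie in $P_K$. This contradicts $|P_K|\le\rho<2^K$. Covering greedily from the smallest value of $|j|$ now proves the assertion. □

For good $x$, let $f(x)$ be the word linked to $x$ through its anchor. The map $f$ is injective, because lengthening the anchor of $f(x)$ gives a supersequence of $x$.

For each type, consider its set $A'$ of good words and the surplus $\xi=|\Gamma(A')|-|A'|\ge0$. By Lemma 7, the sets $\Gamma(A')$ of different types are disjoint. Since $|R|<|A|$, the surpluses sum to less than the number of words that are not good. We can therefore fix a type with

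$$A'\neq\emptyset,\qquad \xi\le3\rho^4|A'|/Q. \tag{5}$$

**Lemma 8.** *For $1\le J<L^{1/2}$,*

$$\#\{x\in A':J\le|j(x)|<2J\}\le8\rho^4\big(\xi+\#\{x\in A':|j(x)|\ge2J\}\big).$$

**Proof.** Let the anchor of $z$ consist of the symbol $b$. We assign an integer $t_p(z)$ to each run. The anchor gets $0$. A run of $b$'s on its left gets the number of $\bar b$'s between that run and the anchor. A run $p$ of $\bar b$'s on its left gets

$$\#\{\bar b\text{'s left of the anchor}\}+\#\{b\text{'s left of }p\}.$$

On the right, we use the mirror-image definitions with a minus sign. Thus $t_p$ depends only on the part of $z$ on the same side of the anchor as $p$.

Let $x-p=c-q$ be a link with $x\in A'$, and suppose that $b=0$. Write $y=x-p=y'0y''$, where the displayed zero comes from the middle of the anchor. Label the insertion cycle of $y$ by the consecutive integers $-|y''|-1,\ldots,|y'|+1$, starting at $y'01y''$ and ending at $y'10y''$. Then $x$ has label $t_p(x)$ and $c$ has label $t_q(c)$. The $|j|$ moves from $x$ to $c$ do not reach the middle of the anchor, so they avoid the two extreme labels. Hence

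$$t_q(c)=t_p(x)-j. \tag{6}$$

If both labels are nonnegative, then $x$ and $c$ agree to the right of their anchors. The symmetric statement holds if both are nonpositive. For $b=1$, complementation gives the same facts with $-j$ in place of $j$, which does not affect (7) below.

Put $W=4\rho^2J$. For real $t$, define

$$g(t)=\min\{1,\max\{0,1-t/W\}\},\qquad G(t)=\int_0^tg(u)\,du.$$

Then $G(t+u)\ge G(t)+ug(t)-u^2/(2W)$. Define

$$\mu(z)=\tfrac12+\sum_{t_p>0}g(t_p),\qquad\nu(z)=\tfrac12+\sum_{t_p<0}g(-t_p),$$

$$\varphi(z,p)=\begin{cases}\nu(z)G(t_p)&\text{if }t_p\ge0,\\ \mu(z)G(-t_p)&\text{if }t_p\le0.\end{cases}$$

We have $1/2\le\mu,\nu\le\rho$ and $0\le\varphi\le\rho W/2$. Let $\Delta(x)$ be the sum of $\varphi(c,q)-\varphi(x,p)$ over all links of $x$.

If $t_p(x)\ge0$, then $\varphi(c,q)\ge\nu(x)G(t_p-j)$. Indeed, equality holds by (6) when $t_p-j\ge0$, and otherwise the right side is negative. Similarly, $t_p(x)\le0$ gives $\varphi(c,q)\ge\mu(x)G(-t_p+j)$. For the anchor, we use the first inequality if $j<0$ and the second if $j>0$.

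For $j>0$, the first-order terms add up to

$$-j\nu(\mu-\tfrac12)+j\mu(\nu-\tfrac12)+j\mu=j(\mu+\nu)/2.$$

The case $j<0$ is symmetric. Therefore

$$\Delta(x)\ge\frac{|j|}2-\frac{\rho^2j^2}{2W}. \tag{7}$$

In particular, $\Delta(x)\ge|j|/4$ when $|j|<2J$. For all other $x\in A'$, we use the trivial bound $\Delta(x)\ge-\rho^2W/2$.

Let $\Psi(z)=\sum_p\varphi(z,p)$. The words $x$ and $f(x)$ differ only in the lengths of two runs, both longer than $W$. Each $|t_p|$ is a sum of run lengths, so any value that changes exceeds $W$ in both words. Since $g$ and $G$ are constant on $[W,\infty)$, we get $\Psi(f(x))=\Psi(x)$. As $\varphi\ge0$ and $f$ is injective,

$$\sum_{x\in A'}\Delta(x)\le\sum_{c\in\Gamma(A')}\Psi(c)-\sum_{x\in A'}\Psi(x)\le\xi\rho^2W/2.$$

Combining this with the lower bounds for $\Delta$ proves the lemma. □

**Proof of Theorem 1, part 1.** Apply Lemma 8 to the intervals of Lemma 7, starting with the largest. By (5),

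$$\xi+|A'|\le(1+8\rho^4)^K\xi\le(1+8\rho^4)^K\,\frac{3\rho^4}{Q}\,|A'|<|A'|.$$

This contradiction, together with Lemma 2, proves the assertion. □

## 4. Large Improving Sets

Let $A$ be any improving set. We now know that $|A|>2^{\rho/100}$. Set

$$\sigma=\sqrt\rho,\qquad M=\lceil(\ln n)^2\rceil.$$

A quantity is *negligible* if its absolute value is $O(n^{-C}|A|)$ for every fixed $C$. For example, $2^{-M}|A|$ is negligible. So is the number of words of length $n$ or $n-1$ with fewer than $\sigma$ runs, which is $O(n^\sigma)$.

For a word of any length, define

$$E_t(x)=\sum_pe(-td_p(x)/N).$$

Note that $E_0=r$.

### 4.1. Approximate Inversion

For an integer $t'$, consider the operator

$$(T\alpha)(x)=\sum_{y\in\mathcal B_D(x)}e\big(t'(v(y)-v(x))/N\big)\,\alpha(y).$$

When $t'=0$, this is the ball-sum operator. Chee, Vu and Vu [9] solve $T\alpha\approx1$ for that operator by expanding over sequences of deletions. We use a related expansion, but we need a nontrivial character and a localized right side.

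**Lemma 9.** *Fix $C_0\ge1$ and an integer $t\ge0$. Let $t'\in\{0,t\}$, $\sigma\le s\le2n$, and $\lambda\in\mathbb C$ with $|\lambda|\ge s/C_0$. Let $\Phi:\mathbb R^3\to[0,1]$ be smooth, with all partial derivatives of each order $h\ge1$ bounded by $(C_0h^2)^h$. Put*

$$F=\Phi(r/s,\ \operatorname{Re}E_t/s,\ \operatorname{Im}E_t/s).$$

*Suppose that $F(x)\ne0$ only if $r(x)\le2s$ and $|E_{t'}(x)-\lambda|\le|\lambda|/4$. Then the function*

$$\alpha=\lambda^{-1}\sum_{k=0}^{M-1}(1-T/\lambda)^kF$$

*has the following properties.*

1. *$|T\alpha-F|\le2^{-M}$ on $\mathcal X^n$.*
2. *On $\mathcal X^{n-1}$, we have $|\alpha|\le2/|\lambda|$, and $\alpha(y)=0$ when $r(y)>3s$.*
3. *If $t'=0$, then $\alpha(y)=F(y)/r(y)+O(M^7s^{-3/2})$ on $\mathcal X^{n-1}$.*

**Proof.** The letter $C$ denotes constants depending only on $C_0$ and $t$. Fix $x$ of length $n$ or $n-1$, and let $P$ be the number $(T1)(x)=E_{t'}(x)+O(1)$.

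If $F$ vanishes on all words obtained from $x$ by at most $M$ deletions, there is nothing to prove at $x$. One deletion changes $r$ and $E_t$ by $O(1)$. We may therefore assume that $r(x)\le3s$ and $|P-\lambda|\le|\lambda|/3$. We first show that

$$\big|\big((P-T)^kF\big)(x)\big|\le(Ck^7\sqrt s)^k\qquad(1\le k\le M). \tag{8}$$

Call a sequence of distinct positions of $x$ *admissible* if, when they are deleted in order, each deleted bit is the first bit of its current run. If the resulting word is $x'$, give the sequence the weight $w=e(t'(v(x')-v(x))/N)F(x')$. Give all other sequences weight zero. Then $T^hF(x)$ is the total weight of the sequences of length $h$.

Let $x\setminus i$ be $x$ with bit $i$ deleted. Put $b_i=e(t'(v(x\setminus i)-v(x))/N)$ if bit $i$ starts a run, and $b_i=0$ otherwise. Then $P=\sum_ib_i$. An admissible sequence of length at most $k$ uses only the set $\Omega$ of positions among the first $k$ bits of a run, and $|\Omega|\le3ks$. Hence

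$$\big((P-T)^kF\big)(x)=\sum_{(i_1,\ldots,i_k)\in\Omega^k}\ \sum_{J\subset\{1,\ldots,k\}}(-1)^{|J|}\,w\big((i_h)_{h\in J}\big)\prod_{h\notin J}b_{i_h}. \tag{9}$$

Join two indices $h\neq h'$ if $|i_h-i_{h'}|\le2$. If this graph has $q$ isolated indices, then it has at most $(k+q)/2$ components. Choose a representative index in each component, then the positions of the representatives, and then the offsets of the other positions. This shows that at most $(12k^3)^ks^{(k+q)/2}$ tuples have exactly $q$ isolated indices.

Fix such a tuple. If some isolated $i_h$ does not start a run, all terms of the inner sum vanish. Otherwise, admissibility depends only on the nonisolated part of $J$. Fix an admissible choice of that part. Let $u\in\{0,1\}^q$ indicate which isolated indices belong to $J$, and let $x_u$ be the resulting word. Up to a factor of modulus at most one, the corresponding terms sum to

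$$\sum_{u\in\{0,1\}^q}(-1)^{|u|}\,e\big(t'\vartheta(u)/N\big)F(x_u), \tag{10}$$

where

$$\vartheta(u)=v(x_u)-v(x)-\sum_hu_h\big(v(x\setminus i_h)-v(x)\big).$$

We extend the summand, without its sign, to $[0,1]^q$. Deleting a set of positions changes $v$ by the sum of the individual changes, plus the number of deleted pairs $i<i'$ with $x_{i'}=1$. Thus $\vartheta$ is a multilinear polynomial of degree at most two. Its first derivatives are $O(k)$ on the cube, and its second derivatives are $0$ or $1$.

Next, write $E_t(x_u)=\sum_i\gamma_i(u)e(-td_i(u)/N)$, where $\gamma_i(u)$ indicates that bit $i$ survives and starts a run, and $d_i(u)$ is given by the coordinate formula for bit $i$. The function $\gamma_i$ is constant unless $i\in\{i_h,i_h+1\}$ for an isolated $h$. In that case it is affine in the single variable $u_h$. The function $d_i$ is affine, with coefficients in $\{0,\pm1\}$. A derivative of $E_t(x_u)$ in $h\ge1$ distinct variables is therefore at most

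$$n(C/n)^h+2h(C/n)^{h-1}.$$

The same bound holds for $r(x_u)$.

Consequently, each derivative in $h\ge1$ distinct variables of $r/s$, $E_t/s$ or $t'\vartheta/N$ is at most $(Ck/\sqrt s)^h$. Up to sign, (10) is the integral over the cube of the mixed derivative in all $q$ variables. The chain rule expresses this derivative as a sum over at most $q^q$ set partitions. By the hypothesis on $\Phi$, the modulus of (10) is at most $(Ck^4/\sqrt s)^q$.

There are at most $2^k$ choices for the nonisolated part of $J$. Thus (9) is bounded by

$$\sum_{q=0}^k(24k^3)^ks^{(k+q)/2}(Ck^4/\sqrt s)^q,$$

which proves (8).

Now write $\lambda-T=(\lambda-P)+(P-T)$ and use the binomial theorem. With $\eta=CM^7/\sqrt s=o(1)$, we obtain, for $0\le k\le M$,

$$\big|(1-T/\lambda)^kF(x)\big|\le(1/3+\eta)^k\le2^{-k},$$

$$\big|(1-T/\lambda)^kF(x)-(1-P/\lambda)^kF(x)\big|\le k\eta\,2^{1-k}.$$

Since $T\alpha=F-(1-T/\lambda)^MF$, the first estimate gives parts 1 and 2. If $t'=0$, then $P=r(x)$, and summing the second estimate over $k$ gives part 3. □

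### 4.2. Holes and Characters

Fix a nondecreasing smooth function $\chi$ that equals $0$ on $(-\infty,0.95]$ and $1$ on $[1,\infty)$, with $|\chi^{(h)}|\le(Ch^2)^h$ for $h\ge1$. A normalized integral of a rescaled copy of the standard bump $\exp(-1/(1-u^2))$ has these properties. Put

$$\beta(u)=\chi(u)-\chi(u/1.1).$$

Then $0\le\beta\le1$, $\beta(1)=1$, and $\beta$ is supported in $[0.95,1.1]$.

**Lemma 10.** *$|H|$ is negligible.*

**Proof.** For each $s=1.1^i\sigma\le2n$ with integer $i\ge0$, apply Lemma 9 with $t=0$, $\lambda=s$ and $F=\beta(r/s)$. Let $\alpha$ be the sum of the resulting real functions. The functions $F$ sum to $\chi(r/\sigma)$, so $T\alpha=\chi(r/\sigma)+O(2^{-M}\ln n)$ on $\mathcal X^n$.

We have $|\alpha|\le1$ on $\mathcal X^{n-1}$. For $r(y)\ge\sigma$, only the scales $s\ge r(y)/3$ contribute, and

$$\alpha(y)=1/r(y)+O\big(M^7r(y)^{-3/2}\big)\ge1/(2n).$$

By (2), $|H|/(2n)$ is at most $|R|-|A|$ plus a negligible quantity. Since $|R|<|A|$, the lemma follows. □

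The next lemma shows that a large character sum restricts the phase.

**Lemma 11.** *Fix an integer $t\ge1$ and $0<\kappa\le1$. The number of $x\in A$ such that*

$$|E_t(x)|\ge\kappa r(x)\qquad\text{and}\qquad tj(x)\not\equiv0\pmod N$$

*is negligible.*

**Proof.** Let $s\in[\sigma,n]$ be an integer, and let $\lambda$ be a Gaussian integer with $0.9\kappa s\le|\lambda|\le2n$. Define

$$F=\beta\Big(\frac rs\Big)\,\beta\Big(1+\frac{\operatorname{Re}(E_t-\lambda)}{\kappa s}\Big)\,\beta\Big(1+\frac{\operatorname{Im}(E_t-\lambda)}{\kappa s}\Big).$$

Lemma 9 applies to this function twice: with $t'=0$ and center $s$, and with $t'=t$ and center $\lambda$. In each case, substitute $e(t'(v(y)-a)/N)\alpha(y)$ into (2). By Lemma 10, both

$$\sum_{c\in R}F(c)-\sum_{x\in A}F(x)\qquad\text{and}\qquad\sum_{c\in R}F(c)-\sum_{x\in A}e(tj(x)/N)F(x)$$

are negligible, uniformly in $s$ and $\lambda$. Subtracting and taking real parts, we see that

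$$\sum_{x\in A}F(x)\big(1-\cos(2\pi tj(x)/N)\big)$$

is negligible. Every term is nonnegative, and the last factor is at least $8/N^2$ when $tj(x)\not\equiv0$. Finally, each $x$ with $r(x)\ge\sigma$ and $|E_t(x)|\ge\kappa r(x)$ has $F(x)\ge1/2$ for one of the $O(n^3)$ choices of $(s,\lambda)$. □

### 4.3. Unbalanced Words

We use the Erdős–Turán inequality in the form of ([13], Corollary 1.1). For points $u_1,\ldots,u_r\in\mathbb R/\mathbb Z$, an arc $I$ and an integer $D\ge1$,

$$\big|\#\{i:u_i\in I\}-r|I|\big|\le\frac r{D+1}+3\sum_{t=1}^D\frac1t\Big|\sum_{i=1}^re(tu_i)\Big|. \tag{11}$$

**Proof of Theorem 1, part 3.** Let $x\in A$ have $r\ge\sigma$ runs and a suffix with $h_0$ zeros and $h_1$ ones, where $|h_0-h_1|\ge2\varepsilon N$. The runs that meet this suffix, apart from the first of them, are exactly the runs with coordinates in $[-h_0,h_1)$ modulo $N$. They alternate between zeros and ones. Hence the numbers of points $d_p(x)/N$ in the arcs $[-h_0/N,0)$ and $[0,h_1/N)$ differ by at most one.

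For one of these arcs, the left side of (11) is therefore at least $\varepsilon r-1/2$. Taking $D=\lfloor2/\varepsilon\rfloor$, we obtain $|E_t(x)|\ge\kappa r$ for some $1\le t\le D$, where $\kappa>0$ depends only on $\varepsilon$. By hypothesis, $t$ is coprime to $N$, so $tj(x)\not\equiv0\pmod N$. By Lemma 11, the number of $\varepsilon$-unbalanced words in $A$ is negligible. □

### 4.4. Words of Small Hamming Weight

**Proof of Theorem 1, part 2.** Suppose that every word of $A$ has Hamming weight at most $(1/4-\varepsilon)n$. We first show that almost all phases equal $N/2$.

Choose a continuous $\psi:\mathbb R/\mathbb Z\to[0,1]$ that equals $1$ on $[0,1/4-\varepsilon]$ and vanishes outside an arc of length less than $1/4$. Choose a real trigonometric polynomial $\tilde\psi$ with $|\psi-\tilde\psi|\le0.01$. Both depend only on $\varepsilon$.

Let $x\in A$ have $r\ge\sigma$ runs. Every run of zeros has $\psi(d_p/N)=1$, so

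$$\sum_p\tilde\psi(d_p/N)\ge0.48r.$$

Suppose that $j=j(x)$ has order $h\ge3$ in $\mathbb Z/N\mathbb Z$. The average of the translates of $\psi$ by multiples of $j/N$ is everywhere at most $\lceil h/4\rceil/h\le2/5$. The same averaging of $\tilde\psi$ retains exactly the frequencies $t$ with $tj\equiv0\pmod N$. These frequencies thus contribute at most $0.41r$ to the sum above.

It follows that $|E_t(x)|\ge\kappa r$ for some $1\le t\le\deg\tilde\psi$ with $tj\not\equiv0$, where $\kappa>0$ depends only on $\varepsilon$. By Lemma 11, all but negligibly many words of $A$ have phase $N/2$. For odd $N$, this is already a contradiction.

Now let $N$ be even. The number of runs of ones in a word $z$ is

$$r_1(z)=\big(r(z)-1+z_1+z_n\big)/2.$$

Let $x\in A$ have phase $N/2$, Hamming weight $w$ and at least $\sigma$ runs. Consider its runs of zeros, together with its first and last runs. These are $r_1(x)+1$ runs, and their coordinates lie in $[-1,w]$ modulo $N$.

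If one of them were linked to a run $q$ of zeros in $c$, then $d_q(c)\in[0,w]$. This contradicts (3), since $w+1<N/2$. All these runs are therefore linked to runs of ones. Up to a negligible error,

$$\sum_{c\in R}r_1(c)\ge\sum_{x\in A}\big(r_1(x)+1\big).$$

By (2) and Lemma 10, the difference $\sum_Rr(c)-\sum_Ar(x)=|H|$ is negligible. Substituting the formula for $r_1$ and using $|R|<|A|$, we find that

$$\sum_{x\in A}(x_1+x_n)+\sum_{c\in R}(2-c_1-c_n)$$

is negligible. Thus only negligibly many words of $A$ begin with $1$, and only negligibly many words of $R$ begin with $0$.

By Lemma 1, a word of $A$ that begins with $0$ and has at least three runs is linked to a word of $R$ that begins with $0$. Each word of $R$ has at most $n$ links. Hence $|A|$ is itself negligible, which is impossible. □

## 5. Conclusions

For large $n$, we proved No's inequalities for all $k\le n/34$, and for all $k\le(1/4-\varepsilon)n$ when $n+1$ has no prime factor up to $2/\varepsilon$. We also showed that a long VT code cannot be enlarged by exchanging quasi-polynomially many words. For large prime $n+1$, a counterexample to the optimality of $VT_0(n)$ would need more than $2^{\rho/100}$ new words, and all but a vanishing fraction of them would have to be nearly balanced in every suffix.

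Two restrictions remain. The condition on prime factors arises because Lemma 11 says nothing about phases of small order when the run coordinates have the matching rotational symmetry. We overcame this only for words of small Hamming weight. The second restriction concerns balanced words. Our arguments apply equally to every $VT_a(n)$, while $VT_0(n)$ is an improving set for $VT_1(n)$ whenever $n+1$ is not a power of two. A proof of the full conjecture must therefore also distinguish between the residues $a$.
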